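# The tolerance of greedy covers for the multiobjective set covering problem

Claude

*Autonomous unpublished manuscript*

**Abstract** A greedy cover for the multiobjective set covering problem (MOSCP) is built by repeatedly selecting a set whose vector of costs per newly covered item is weakly nondominated. This study asks how well greedy covers represent the Pareto set. For $m$ items and $p\ge2$ objectives, the covers obtained with fixed weights, taken over all weight vectors, can miss a Pareto point by a factor $p(\ln(m/p)-1)$. An algorithm is proposed that updates the weights in every iteration. For fixed $p$, it approximates any given Pareto point within $\ln m+(p-1)\ln\ln m+O(1)$ in all objectives. This factor is optimal up to an additive $O(\ln\ln\ln m)$ among deterministic greedy rules that see only the weakly nondominated sets. For $2\le p\le m$, the family of all greedy covers retains the single objective factor $(1+o(1))\ln m$ if and only if $p=o(\ln m)$.

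**Keywords** Approximation algorithm · Tolerance function · Representation · Greedy algorithm · Cost effectiveness · Max-ordering

## 1 Introduction

The Pareto set of a multiobjective combinatorial optimization problem is usually too large to be listed, and so it is approximated. Papadimitriou and Yannakakis [10] measure the quality of an approximation by a factor common to all objectives, and Vanderpooten et al. [13] generalize this factor to a tolerance function. In this paper, we study the tolerance that greedy methods can achieve for the multiobjective set covering problem (MOSCP) with $m$ items, $p$ objectives and sets of at most $k$ items.

With one objective the matter is settled. Chvátal [7] shows that repeatedly selecting a set of least cost per newly covered item gives the factor $H_k=1+1/2+\dots+1/k$. Dinur and Steurer [8] show that the factor $(1-\epsilon)\ln m$ is NP-hard to achieve. With several objectives the cost per item is a vector, and the greedy choice is no longer determined. Weerasena and Wiecek [14] make the choice by weighted max-ordering, with a weight vector fixed for the whole run. Their tolerance function grows with the spread of the costs and with the reciprocal of the smallest weight, and they suggest constructing suitable weight vectors as future work.

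Other guarantees follow from general methods. Glaßer et al. [9] and Bazgan et al. [4] turn a $\sigma$-approximation of the weighted-sum problem into an approximation of the Pareto set with factor close to $\sigma p$. For the MOSCP this is $pH_k$. Chen et al. [6] round the linear relaxation at random and prove concentration for several objectives at once. For fixed $p$, after discarding the sets that cost more than the target point, their bound gives $\ln k+O(\sqrt{\ln k})$. Taziki and Vakilian [12] combine discarding and rounding for network design. For matroids, Serafini [11] shows that every efficient basis is found by the greedy algorithm under some order that extends the dominance relation.

None of these studies says how much of the loss in [14] is caused by being greedy and how much by keeping the weights fixed. We therefore allow any set with weakly nondominated cost effectiveness to be selected in each iteration, and ask how well the resulting *greedy covers* represent the Pareto set. The answer for $2\le p\le m$ is as follows.

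1. Fixed weights multiply the logarithm by $p$, however they are chosen. Their worst-case factor lies between $p(\ln(m/p)-1)$ and $pH_m$ (Theorem 4).
2. Changing weights make the loss additive. A simple update achieves the factor $\tau\ge p$ defined by $\tau-p-(p-1)\ln(\tau/p)=\ln m$ (Theorem 1). The worst-case factor of the family of all greedy covers is $\Theta(p+\ln m)$, and it is $(1+o(1))\ln m$ exactly when $p=o(\ln m)$ (Corollary 3).
3. For $p=o(\ln m)$, the best factor of a deterministic rule that sees only the weakly nondominated sets is
$$\ln m+(1+o(1))(p-1)\ln\frac{\ln m}{p}$$
(Corollary 4). For fixed $p$, each additional objective thus costs one $\ln\ln m$.

A variant guided by the linear relaxation has, for fixed $p$, the factor $\ln k+(p-1)\ln\ln k+\ln\ln\ln k+O(1)$ (Theorem 2). It is deterministic and improves the error term obtained from [6]. Our lower bounds concern greedy methods only.

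Updating weights inside a greedy algorithm is an established idea, used with exponential weights by Young [16] and by Azar and Gamzu [2]. Our weights come instead from a moving barrier, in the spirit of Batson et al. [3]. The sum of a logarithmic barrier and an entropy, used in Sect. 3.3, is known in online learning [5]. The adversary in Sect. 4.3 is in the style of the lower bounds for priority algorithms [1].

Section 2 gives the definitions, and Sect. 3 presents the algorithms and their tolerance functions. Worst-case instances are constructed in Sect. 4, and open questions are collected in Sect. 5.

## 2 Problem formulation

An instance consists of a set $E$ of $m$ items and subsets $S_1,\dots,S_n$ whose union is $E$. The set $S_j$ has a positive cost vector $c_j=(c_j^1,\dots,c_j^p)$. A *fractional cover* is a vector $x\ge0$ with $\sum_{j:\,e\in S_j}x_j\ge1$ for all $e\in E$, and a *cover* is a binary fractional cover. The MOSCP is to minimize $z(x)=\sum_jx_jc_j$ over all covers.

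### 2.1 Preliminaries and basic definitions

For vectors, $\le$ and $<$ are required to hold in every component. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_q$ for the $q$th unit vector, $[i]=\{1,\dots,i\}$, and $H_0=0$. The outcome $z(x)$ of a cover is a *Pareto point* if no cover has a different outcome $z(x')\le z(x)$.

**Definition 1** [13] Let $t(y)=\gamma y$ with $\gamma\ge1$. A family of covers is a *$t$-representation* if for every Pareto point $y$ it contains a cover $x$ with $z(x)\le t(y)$. We call $t$ the *tolerance function* and $\gamma$ its *factor*.

A vector $y>0$ is an *attainable target* if $z(x^*)\le y$ for some fractional cover $x^*$. Every Pareto point is an attainable target.

### 2.2 Greedy covers

Let $U$ be the set of uncovered items, $u=|U|$ and $u_j=|S_j\cap U|$. A set with $u_j>0$ is a *candidate*, and its *vector cost effectiveness* is $\alpha_j=c_j/u_j$.

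**Definition 2** A candidate $S_j$ is *admissible* if no candidate $S_l$ has $\alpha_l<\alpha_j$. A *greedy cover* is obtained from $U=E$ by selecting admissible sets until $U=\emptyset$.

The algorithm of [14] selects a candidate minimizing $\max_q\lambda_q\alpha_j^q$ for a fixed $\lambda>0$. Such a candidate is admissible. Conversely, an admissible $S_j$ is a minimizer for the weights $\lambda_q=1/\alpha_j^q$. The greedy covers are therefore exactly the possible outputs of that algorithm when the weights may be reset in each iteration and ties are broken freely. A candidate minimizing $\lambda\cdot\alpha_j$ is also admissible.

Our factors are expressed through the function
$$\psi_p(\rho)=\rho-p-(p-1)\ln(\rho/p),$$
which increases from $0$ to $\infty$ on $[p,\infty)$. Let $\tau_p$ be its inverse. Since $\ln a\le2(\sqrt a-1)$, we have $\psi_p(\rho)\ge(\sqrt\rho-\sqrt p)^2$. Hence
$$\tau_p(L)\le(\sqrt p+\sqrt L)^2\le2(p+L).\tag{2.1}$$
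Substituting this into the defining equation gives
$$\tau_p(L)\le L+p+(p-1)\ln(2+2L/p).\tag{2.2}$$

## 3 Approximating a Pareto point of the MOSCP

Let $y$ be a target. Dividing objective $q$ by $y_q$ does not change which sets are admissible, so we assume that $y=\mathbf 1$. The vector $z$ denotes the cost of the sets selected so far.

### 3.1 Vector cost effectiveness

The first lemma is the usual averaging argument, applied to one iteration.

**Lemma 1** *Let $x^*$ be a fractional cover, let $\lambda>0$, and let $S_j$ minimize $\lambda\cdot\alpha_j$ over the candidates. Put $v_l=|S_l\cap S_j\cap U|$. Then*
$$\lambda\cdot c_j\le\frac{u_j}{u}\,\lambda\cdot z(x^*)\qquad\text{and}\qquad\lambda\cdot c_j\le\sum_{l:\,u_l>0}x_l^*\frac{v_l}{u_l}\,\lambda\cdot c_l.\tag{3.1}$$

*Proof* Let $\pi=\lambda\cdot\alpha_j$, so that $\pi u_l\le\lambda\cdot c_l$ for all $l$. Since $x^*$ is a fractional cover, $u\le\sum_lx_l^*u_l$ and $u_j\le\sum_lx_l^*v_l$. Multiplying these inequalities by $\pi$ and using $\pi u_j=\lambda\cdot c_j$ gives (3.1). □

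### 3.2 Algorithm

The algorithm keeps a reference level $\rho$ above all current costs. The weight of an objective is the reciprocal of its distance from this level.

---
**Algorithm 1** Greedy algorithm with a moving reference level

1. *Initialization:* $U=E$, $z=0$.
2. **while** $U\ne\emptyset$ **do**
3. &emsp;Find the unique $\rho>\max_qz_q$ with $\sum_q1/(\rho-z_q)=1$.
4. &emsp;Set $\lambda_q=1/(\rho-z_q)$ for $q\in[p]$.
5. &emsp;Select a candidate $S_j$ minimizing $\lambda\cdot\alpha_j$.
6. &emsp;Set $U=U\setminus S_j$ and $z=z+c_j$.
7. *Return:* the cover $\bar x$ formed by the selected sets.
---

The analysis uses the potential
$$\Phi(z)=\max_{\rho>\max_qz_q}\Big\{\sum_q\ln(\rho-z_q)-\rho\Big\}.$$
The maximum is attained at the level found in line 3.

**Lemma 2** *If the target is attainable, then $\Phi(z)-\ln u$ does not decrease in any iteration that leaves an item uncovered.*

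*Proof* Let $s=u_j/u<1$. By Lemma 1, $\sum_q\lambda_qc_j^q\le s$. In particular $c_j^q<\rho-z_q$ for all $q$, so the current $\rho$ is feasible in the definition of $\Phi(z+c_j)$. Therefore
$$\Phi(z+c_j)-\Phi(z)\ge\sum_q\ln(1-\lambda_qc_j^q)\ge\ln\Big(1-\sum_q\lambda_qc_j^q\Big)\ge\ln(1-s).$$
The right-hand side is the change in $\ln u$. □

**Theorem 1** *For every attainable target $y$, Algorithm 1 returns a greedy cover $\bar x$ with*
$$z(\bar x)\le\tau_p(\ln m)\,y.$$
*For fixed $p$, the factor is at most $\ln m+(p-1)\ln\ln m+O(1)$.*

*Proof* Consider $z$, $\rho$ and $\lambda$ in the last iteration. Since $\Phi(0)=p\ln p-p$, Lemma 2 gives
$$\Phi(z)\ge p\ln p-p-\ln m.$$
The weights sum to 1 and each is at least $1/\rho$, so $\rho\ge p$. One of the distances $\rho-z_q$ is at most $p$, and the others are at most $\rho$. Thus
$$\Phi(z)\le\ln p+(p-1)\ln\rho-\rho.$$
Together the two inequalities say that $\psi_p(\rho)\le\ln m$.

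By Lemma 1, the last set satisfies $\lambda\cdot c_j\le1$. Hence $z_q+c_j^q\le z_q+1/\lambda_q=\rho\le\tau_p(\ln m)$ for every $q$. The last statement follows from (2.2). □

*Example 1* For $p=1$ the factor is the classical $1+\ln m$. For $p=2$ and $m=10$, the size of the instance for which a theoretical factor of 3332 is reported in [14], it is below $5.3$. For $p=10$ and $m=10^6$ it is below $35.2$, whereas Theorem 4 shows that fixed weights can lose more than $105$.

Only the first inequality in (3.1) was used, which permits an extension to the submodular covering problem of Wolsey [15]. There, $\varphi$ is a monotone submodular integer-valued function on the subsets of $[n]$ with $\varphi(\emptyset)=0$, and a cover is a subset of value $m=\varphi([n])\ge1$.

**Corollary 1** *Suppose that a submodular covering problem has a cover of cost at most $y$, and that line 5 can be solved within a factor $\sigma\ge1$. Then Algorithm 1, run with target $\sigma y$, returns a cover of cost at most $\sigma\tau_p(\ln m)\,y$.*

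*Proof* Let $u$ be $m$ minus the current value of $\varphi$, and let $u_j$ be the marginal gain of $j$. By submodularity, the gains of the members of the given cover sum to at least $u$. After scaling, this cover costs at most $\mathbf 1/\sigma$. The selected element therefore satisfies $\lambda\cdot c_j\le u_j/u$, and the proofs of Lemma 2 and Theorem 1 apply unchanged. □

### 3.3 Sets of bounded size

To replace $m$ by $k$, we measure progress on the sets of a fractional cover $x^*$ with $z(x^*)\le\mathbf 1$, found by linear programming. Different objectives may now progress at different rates, and this calls for a different potential.

Let $\Delta=\{\mu>0:\sum_q\mu_q=1\}$, and for $d\in\mathbb R^p$ define
$$F_d(\mu)=\mu\cdot d+\sum_q(1-\mu_q)\ln\mu_q,\qquad V(d)=\max_{\mu\in\Delta}F_d(\mu).$$
The function $F_d$ is strictly concave and tends to $-\infty$ at the boundary of $\Delta$. It has a unique maximizer $\lambda(d)$, characterized by
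$$d_q+1/\lambda_q-\ln\lambda_q=\rho\quad\text{for all }q\text{ and some }\rho.\tag{3.2}$$

**Lemma 3** *Let $\lambda=\lambda(d)$. Suppose that $a\ge0$ and $s\in[0,1)^p$ satisfy $\lambda\cdot a\le\lambda\cdot s$, and that $b_q\ge-\ln(1-s_q)$ for all $q$. Then $V(d+a-b)\le V(d)$.*

*Proof* Fix $\mu\in\Delta$. Put $\sigma=\lambda\cdot s<1$, $M=\max_q\mu_q/\lambda_q$ and $K=\sum_q\mu_q\ln(\mu_q/\lambda_q)$. Substituting (3.2) gives
$$V(d)-F_d(\mu)=K+\sum_q\Big(\frac{\mu_q}{\lambda_q}-1-\ln\frac{\mu_q}{\lambda_q}\Big)\ge K+M-1-\ln M,$$
because every summand is nonnegative. We also have $\mu\cdot a\le M\sigma$ and, by Jensen's inequality,
$$-\mu\cdot b\le K+\sum_q\mu_q\ln\frac{\lambda_q(1-s_q)}{\mu_q}\le K+\ln(1-\sigma).$$
Consequently
$$F_{d+a-b}(\mu)-V(d)\le\ln\big(M(1-\sigma)\big)-M(1-\sigma)+1\le0.\qquad\square$$

Fix $\beta>1$. Let $h(0)=0$, and let $h(w)=\ln w+\beta\ln\frac{\beta}{\beta-1}$ for integers $w\ge1$. For integers $0\le v\le w$ with $w\ge1$,
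$$h(w)-h(w-v)\ge-\beta\ln\Big(1-\frac{v}{\beta w}\Big).\tag{3.3}$$
For $v=w$ this is immediate. For $v<w$ it follows from the convexity of $\xi\mapsto-\ln(1-\xi)$, which vanishes at 0.

**Algorithm 2** is Algorithm 1 with lines 3 and 4 replaced by
$$d=\frac1\beta\Big(z+\sum_lx_l^*\,h(u_l)\,c_l\Big),\qquad\lambda=\lambda(d).$$

**Theorem 2** *Let every set have at most $k$ items. For every attainable target $y$, Algorithm 2 returns a greedy cover $\bar x$ with $z(\bar x)\le\beta\,\tau_p(h(k)/\beta)\,y$. For $k\ge16$ and $\beta=1+1/\lceil\ln\ln k\rceil$, the factor is at most*
$$\ln k+(p-1)\ln\Big(2+\frac{\ln k}{p}\Big)+\ln\ln\ln k+O(p),\tag{3.4}$$
*with an absolute implied constant.*

*Proof* When $S_j$ is selected, $d$ changes to $d+a-b$, where
$$a=\frac{c_j}{\beta},\qquad b=\frac1\beta\sum_lx_l^*\big(h(u_l)-h(u_l-v_l)\big)c_l.$$
Put
$$s=\sum_{l:\,u_l>0}x_l^*\frac{v_l}{\beta u_l}\,c_l.$$
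Then $0\le s_q\le1/\beta<1$, and Lemma 1 gives $\lambda\cdot a\le\lambda\cdot s$. For each $q$ the coefficients $x_l^*c_l^q$ sum to at most 1. Hence (3.3) and Jensen's inequality give $b_q\ge-\ln(1-s_q)$. By Lemma 3, $V(d)$ never increases.

Initially $d\le(h(k)/\beta)\mathbf 1$. By symmetry $V(0)=-(p-1)\ln p$, so throughout the run
$$V(d)\le h(k)/\beta-(p-1)\ln p.$$

At termination $d=z(\bar x)/\beta$. Let $Z=\max_qd_q$. We may assume that $Z\ge p$, since $\tau_p\ge p$. Choose $\mu$ with the value $1-(p-1)/Z$ in a largest coordinate of $d$ and the value $1/Z$ elsewhere. All entries of $\mu$ are at least $1/Z$, and $\sum_q(1-\mu_q)=p-1$. Therefore
$$V(d)\ge Z-(p-1)-(p-1)\ln Z.$$
The last two displays give $\psi_p(Z)\le h(k)/\beta$, which is the first claim.

For the stated $\beta$ we have $\ln\frac\beta{\beta-1}=\ln\ln\ln k+O(1)$ and $h(k)/\beta=O(\ln k)$. By (2.2), the factor is at most
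$$\ln k+\beta\ln\frac{\beta}{\beta-1}+\beta(p-1)\ln\Big(2+\frac{\ln k}{p}\Big)+O(p).$$
Since $\beta-1\le1/\ln\ln k$, replacing the two leading coefficients $\beta$ by 1 changes this expression by $O(p)$. □

### 3.4 Running time and representation

The weights above need not be rational, but they can be rounded.

**Theorem 3** *For rational data, rational $\beta$ and $\delta\in(0,1)$, both algorithms can be implemented in time polynomial in the input size, including $p$, and in $\log(1/\delta)$. Their factors increase by at most $\delta$.*

*Proof* There are at most $m$ iterations. In Algorithm 1, $\rho-\max_qz_q\in[1,p]$, so bisection gives a rational $\tilde\rho\in[\rho,\rho+\eta]$ for any precision $\eta>0$. The corresponding weights sum to at most 1. The function maximized in $\Phi$ has derivative at least $-1$. Hence Lemma 2 loses at most $\eta$ per iteration, and the factor becomes at most $\tau_p(\ln m+m\eta)+\eta$.

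In Algorithm 2, the bound on $V(d)$ keeps $\max_qd_q$ polynomially bounded, as in the preceding proof. By (3.2), the same holds for each $1/\lambda_q$. Nested bisection in (3.2) thus gives a rational $\tilde\lambda\in\Delta$ that equals $\lambda(\tilde d)$ for some $\tilde d$ with $\|\tilde d-d\|_\infty\le\eta$. We apply Lemma 3 at $\tilde d$. Since $V$ is 1-Lipschitz in this norm, each iteration loses at most $2\eta$.

Finally, $\tau_p'\le p$, so $\eta=\delta/(2\beta pm)$ suffices, with $\beta=1$ for Algorithm 1. □

**Corollary 2** *For every $p$, the greedy covers form a $t$-representation with $t(y)=\tau_p(\ln m)\,y$. For fixed $p$, greedy covers forming a representation with factor $(1+\epsilon)\tau_p(\ln m)$ can be computed in time polynomial in the input size and $1/\epsilon$.*

*Proof* The first claim is Theorem 1. For the second, assume $\epsilon\le1$. A cover giving a Pareto point has at most $m$ sets, so its $q$th cost lies between $\min_jc_j^q$ and $m\max_jc_j^q$. Cover these ranges by geometric grids of ratio $1+\epsilon/3$, and run Algorithm 1 with $\delta=\epsilon/3$ at every point of their product. Rounding a Pareto point up to the grid gives an attainable target. □

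## 4 Worst-case instances

Let $p\ge2$, and let $\epsilon\in(0,1/p)$ be sufficiently small. Put $v^q=(1-p\epsilon)\mathbf 1_q+\epsilon\mathbf 1$, so that $\sum_qv^q=\mathbf 1$. A set of *type* $q$ and *price* $w$ has cost vector $wv^q$. Its *ratio* is its price divided by its number of uncovered items. We use two observations.

- A candidate is not admissible if another candidate of the same type has a smaller ratio.
- Sets of type $q$ with total price $W$ contribute at least $(1-p\epsilon)W$ to objective $q$.

Each instance contains a partition $P_1,\dots,P_p$ of the items, in which $P_q$ has type $q$ and price 1. Empty parts are omitted. There is thus a cover, and hence a Pareto point, of cost at most $\mathbf 1$.

### 4.1 Fixed weights

With $\lambda_q$ proportional to $1/y_q$, the algorithm of [14] is Chvátal's algorithm for the scalar costs $\max_qc_j^q/y_q$. A cover with outcome $y$ has scalar cost at most $p$, so the output costs at most $pH_m\,y$. The next theorem shows that no construction of weight vectors does much better. It also applies to weighted sums and to all norms.

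**Theorem 4** *For $2\le p\le m$ there is an instance with at most $m$ items and a cover of cost $\mathbf 1$ that has the following property. Let $g$ be any positive function on the positive orthant with $g(a\alpha)=a\,g(\alpha)$ for $a>0$. Every cover $\bar x$ obtained by always selecting a candidate minimizing $g(\alpha_j)$ satisfies*
$$\max_qz_q(\bar x)>p\big(\ln(m/p)-1\big).$$

*Proof* Let $N=\lfloor m/p\rfloor$. For $N=1$ the bound is negative, so assume $N\ge2$. The items are the pairs $(i,r)\in[N]\times[p]$, and $P_q=[N]\times\{q\}$. Let
$$T_{q,i}=\{(i,q)\}\cup\{(i-1,r):r\ne q\},$$
where pairs with first entry 0 are omitted. To $T_{q,N}$ we also add all items $(N,r)$. The set $T_{q,i}$ has type $q$ and price $(1-\epsilon)|T_{q,i}|/i$.

For a candidate of type $r$, the value of $g$ is its ratio times $g(v^r)$. The first selection is therefore $T_{q,N}$ for some $q$ minimizing $g(v^q)$.

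Suppose that $T_{q,N},\dots,T_{q,i+1}$ have been selected, where $i\ge2$. The uncovered items are $(i,q)$ and those with first entry below $i$. The set $T_{q,i}$ has ratio $(1-\epsilon)/i$, and every other candidate has a larger ratio:

- $P_r$ has ratio at least $1/i$.
- $T_{r,i'}$ with $i'<i$ has ratio at least $(1-\epsilon)/i'$.
- $T_{r,i}$ with $r\ne q$ contains the covered item $(i,r)$.
- $T_{r,i+1}$ with $r\neq q$ has one uncovered item, and so has ratio at least $2(1-\epsilon)/(i+1)$.

Hence $T_{q,i}$ is selected next. The sets $T_{q,N},\dots,T_{q,2}$ have total price at least $(1-\epsilon)p(H_N-1)$. Since $H_N>\ln(m/p)$, the claim follows for small $\epsilon$. □

### 4.2 Arbitrary greedy covers

In the remaining constructions the items are $1,\dots,m$. *State $i$* means that $U=[i]$.

**Lemma 4** *Let $n_1,\dots,n_p$ be nondecreasing nonnegative integer functions on $[m]$ with $\sum_qn_q(i)\ge i$. Then there is a partition with $|P_q\cap[i]|\le n_q(i)$ for all $q$ and $i$. Moreover, any partition of $[i_0]$ that satisfies these bounds at $i=i_0$ extends to a partition of $[m]$ that satisfies them for all $i\ge i_0$.*

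*Proof* Assign the items in increasing order. When item $i$ is reached, only $i-1$ items have been assigned, so some part has fewer than $n_q(i)$ of them. □

Let $\gamma(m,p)$ be the infimum of the factors with which the greedy covers represent the Pareto set in all instances with $p$ objectives and at most $m$ items.

**Theorem 5** *For $2\le p\le m$,*
$$\gamma(m,p)\ge\max\Big\{p,\ p-1+\ln\frac{m}{p(p+1)}\Big\}.$$

*Proof* For the first bound take $p$ items and $P_q=\{q\}$. Add one copy of $E$ of each type, with price $(1-\epsilon)p$. Only these copies are admissible. Letting $\epsilon\to0$ gives $\gamma(m,p)\ge p$.

For the second bound we may assume that $b=\ln\frac m{p(p+1)}\ge1$. Put $B=p-1+b$ and $\theta=b/B\ge1/p$. Obtain the partition from Lemma 4 with
$$n_1(i)=\lfloor\theta i\rfloor+p-1,\qquad n_q(i)=\lceil i/B\rceil-1\quad(q\ge2).$$
The hypothesis holds because the integer $i-(p-1)n_2(i)$ is at most $\theta i+p-1$. Add the singletons $\{i\}$ with type 1 and price $w_i=1/(\theta i+p)$. For each $q\ge2$, add a copy of $E$ with type $q$ and price $B$.

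In state $i$ we have $w_i<1/n_1(i)$ and $n_q(i)<i/B$ for $q\ge2$. Only $\{i\}$ and the copies of $E$ can therefore be admissible. A greedy cover either contains a copy of $E$ or consists of all singletons. The total price of the singletons is
$$\sum_iw_i\ge\frac1\theta\ln\Big(1+\frac{\theta m}{\theta+p}\Big)\ge\frac b\theta=B.$$
In both cases some objective is at least $(1-p\epsilon)B$. □

Combining Theorem 5 with Corollary 2 and (2.1) gives the following.

**Corollary 3** *For $2\le p\le m$ we have $\gamma(m,p)=\Theta(p+\ln m)$. As $m\to\infty$, $\gamma(m,p)/\ln m\to1$ if and only if $p/\ln m\to0$. If $p/\ln m\to\infty$, then $\gamma(m,p)/p\to1$.*

### 4.3 Rules without look-ahead

**Definition 3** A *rule without look-ahead* is a deterministic procedure that is given $m$, $p$ and an attainable target. In each iteration it is shown the items and cost vectors of all admissible sets, and it selects one of them. Its choice may be any function of what it has been shown so far.

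No bound is placed on the running time. The definition includes Algorithm 1. It also includes every deterministic scheme that accesses the instance by calling the selection procedure of [14] on the current uncovered items, with any number of weight vectors, and then selects one of the sets returned.

**Theorem 6** *Let $p\ge2$ and $\ell=\ln\frac{\ln m}p\ge2$. For every rule without look-ahead there is an instance with $m$ items and a cover of cost at most $\mathbf 1$ on which the rule, given the target $\mathbf 1$, returns a cover $\bar x$ with*
$$\max_qz_q(\bar x)\ge\Lambda:=\ln m+(p-1)\big(\ell-\ln(3\ell)\big)-2H_p.$$

*Proof* The rule will be offered small sets of type 1 and large sets of the other types. Taking only small sets is expensive. After a large set is taken, the remaining items turn out to be coverable only by sets of the same type.

Write $L=\ln m$ and note that $4\le p\ell\le L$. Choose $B\in(L+p\ell,\,L+p\ell+1)$ so that, for each $i\in[m]$, the numbers
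$$\frac{B-H_N}{i-N},\qquad0\le N<i,$$
are distinct. This excludes only finitely many values. We have $B>H_m$ and $B>\Lambda$.

**Step 1: the large sets.** For $q\ge2$ and $0\le N<m$, let $D_{q,N}=\{N+1,\dots,m\}$ have type $q$ and price $B-H_N$. Let $r(i)$ be the smallest ratio of these sets in state $i$, attained at $N=N(i)$. The function $r$ is decreasing.

For $N=N(i)$ we have $B-H_N=r(i)(i-N)$. For every other $N'\in\{0,\dots,i\}$ we have $B-H_{N'}>r(i)(i-N')$. Taking $N'=N\pm1$ gives
$$\frac1{N(i)+1}<r(i)<\frac1{N(i)},\tag{4.1}$$
where $1/0=\infty$. In particular, $N(i)=\lfloor1/r(i)\rfloor$ is nondecreasing.

The left inequality in (4.1) implies $(N+1)(B+1-H_N)>i$. Hence $H_N\ge\ln(N+1)>\ln i-\ln(B+1)$. With
$$A=B+1+\ln(B+1),\qquad\xi_i=A-\ln i,$$
we obtain
$$N(i)>i/\xi_i-1.\tag{4.2}$$
Moreover, $B+1\le3L$ gives
$$2p\le A-L\le p\ell+2+\ln3+\ell+\ln p\le3p\ell.\tag{4.3}$$

**Step 2: the small sets.** Let $\kappa_i=(p-1)/\xi_i$ and $f(i)=i(1-\kappa_i)$. By (4.3), $\xi_i\ge2p$, so $\kappa_i\le1/2$. As a function of a real variable on $[1,m]$, $f$ has derivative $1-\kappa_i-\kappa_i/\xi_i>0$. Give the singleton $\{i\}$ type 1 and price $w_i=1/(f(i)+p)$. These prices are decreasing in $i$, and
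$$w_i\ge\frac1{i+p}+\frac{\kappa_i\,i}{(i+p)^2}\ge\frac{1+\kappa_i}{i}-\frac{2p}{i(i+p)}.$$
The last terms sum to at most $2H_p$. Since $1/(i\xi_i)$ is decreasing, comparison with an integral and (4.3) yield
$$\sum_{i=1}^mw_i\ge H_m-2H_p+(p-1)\ln\frac A{A-L}>\Lambda.\tag{4.4}$$

**Step 3: the first instance.** Put $n_1(i)=\lfloor f(i)\rfloor+p-1$ and $n_q(i)=N(i)$ for $q\ge2$. By (4.2), the integer $i-(p-1)N(i)$ is less than $f(i)+p-1$, so Lemma 4 applies. The instance $I$ consists of the resulting partition, the singletons and the sets $D_{q,N}$. Let
$$\mathcal K_i=\big\{\{i\},\,D_{2,N(i)},\dots,D_{p,N(i)}\big\}.$$
By (4.1) and $w_i<1/n_1(i)$, the following holds in every state $i$:

> $(*)$ Each candidate outside $\mathcal K_i$ has a larger ratio than the member of $\mathcal K_i$ of the same type.

Under $(*)$, the admissible sets are determined by $\mathcal K_i$ alone.

Fix $\epsilon$ so small that $r(i)<(1-\epsilon)/N(i)$ for all $i$, that $(1-p\epsilon)\sum_iw_i\ge\Lambda$, and that $(1-p\epsilon)(1-\epsilon)B\ge\Lambda$. Run the rule on $I$. If it selects only singletons, the theorem follows. Otherwise it selects $\{m\},\dots,\{i_0+1\}$ and then some $D_{q,N}$ with $N=N(i_0)$.

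**Step 4: the second instance.** In this case, let $I'$ consist of:

- the sets in $\mathcal K_{i_0}\cup\dots\cup\mathcal K_m$, with unchanged costs;
- the singletons $\{i\}$ for $i\le N$, now with type $q$ and price $(1-\epsilon)/i$;
- a partition with $P_q\cap[i_0]=[N]$ and $|P_r\cap[i]|\le n_r(i)$ for all $r$ and all $i\ge i_0$.

Such a partition exists. Indeed, $n_q(i_0)=N$ and $\sum_{r\ne q}n_r(i_0)\ge i_0-N$, so the items $N+1,\dots,i_0$ fit into the other parts, and Lemma 4 extends the assignment.

In a state $i\ge i_0$, the new singletons have ratio at least $(1-\epsilon)/N>r(i_0)\ge r(i)$. Thus $(*)$ holds in $I'$ in all these states. The rule is shown the same sets as in $I$ and makes the same choices, up to and including $D_{q,N}$.

The uncovered items are now $[N]$. No set in $\mathcal K_{i_0}\cup\dots\cup\mathcal K_m$ meets $[N]$, because $N(i)$ is nondecreasing and $N<i_0$. The only candidates are $P_q$ and the new singletons. In state $i\le N$ the set $P_q$ has ratio $1/i$, so $\{i\}$ is the only admissible set. The rule therefore pays a total price of
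$$B-H_N+(1-\epsilon)H_N\ge(1-\epsilon)B$$
in type $q$. By the choice of $\epsilon$, objective $q$ is at least $\Lambda$. □

For $\ell\ge2$, Theorem 1 and (2.2) give the upper bound $\ln m+(p-1)\ell+2p$. The two bounds match in the following sense.

**Corollary 4** *If $p\ge2$ and $p=o(\ln m)$, the best worst-case factor of a rule without look-ahead is*
$$\ln m+(1+o(1))(p-1)\ln\frac{\ln m}p.$$
*For fixed $p$, it differs from $\ln m+(p-1)\ln\ln m$ by $O(\ln\ln\ln m)$. Algorithm 1 attains both estimates.*

## 5 Discussion

We have separated the loss caused by greedy selection from the loss caused by fixed weights. Vector cost effectiveness is enough to recover the single objective factor asymptotically whenever $p=o(\ln m)$, and the resulting tolerance function does not depend on the costs. The weights must, however, be allowed to change during a run. Collecting the outputs for all fixed weight vectors still leaves a factor close to $p\ln m$ when $p$ is fixed.

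Several questions remain open. Theorem 6 applies to deterministic rules without look-ahead. It does not apply to randomized rules, to Algorithm 2, or to methods that are not greedy. For the best greedy cover, chosen with full knowledge of the instance, we do not know whether $\gamma(m,p)-\ln m$ is bounded for fixed $p$. When $p$ is proportional to $\ln m$, our bounds on $\gamma(m,p)$ differ by a constant factor. Finally, all results here are worst-case statements, and a computational comparison of Algorithm 1 with fixed weights on the benchmark instances of [14] is left for future work.
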